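# Limits to the Removal of Irrelevant Covariates by Cross-Validation in Kernel Quantile Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Check-function cross-validation (CV) sends the smoothing parameters of irrelevant covariates towards their upper extremes. We determine how close they get. We consider local constant quantile regression with $d$ relevant continuous covariates and a fixed number of mutually independent irrelevant covariates, discrete or continuous. The model and kernel are smooth, the quantile function has non-vanishing gradient, and the relevant bandwidths are of the optimal order. We prove a polynomial lower bound on the distance from the upper extreme, so the probability that CV removes any irrelevant covariate exactly tends to zero. When the optimal relevant bandwidths are interior to the search range, the exponent is sharp. For $d\le3$ the rate is then random: if $d=1$, the distance is $n^{-1/10+o_P(1)}$ or $n^{-2/5+o_P(1)}$, each with limiting probability one half. On a grid, the removal probability tends to one, one half or zero, depending on the mesh.

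*Keywords*: Cross-validation, Irrelevant covariates, Lower bound, Nonparametric quantile regression, Random convergence rate

*JEL Classification*: C13, C14

## 1 Introduction

An attraction of kernel methods with data-driven smoothing parameters is that they can discard covariates without a separate selection step. A covariate drops out of a product kernel when its bandwidth $\tilde h$ is infinite or, if it is discrete, when its smoothing parameter $\tilde\lambda$ equals one. Hall, Racine and Li (2004) and Hall, Li and Racine (2007) show that least squares cross-validation (CV) drives the parameters of irrelevant covariates towards these values. With only discrete regressors, Ouyang, Li and Racine (2009) find that an irrelevant one is smoothed out with positive limiting probability. Rates for the parameters of relevant covariates are studied by Härdle, Hall and Marron (1988) and Racine and Li (2004), among others.

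Less is known when the loss is not smooth. Leung (2005) studies first-order optimality of robust CV, and Li, Li and Li (2021) treat check-function CV when all covariates are relevant. The closest work to ours is Chen, Li, Li and Li (2019), who allow irrelevant covariates in local constant quantile regression. Their Theorem 3.1 states that $\tilde\lambda^*\to1$ and $\tilde h^*\to\infty$ in probability, without a rate. They interpret this as consistent covariate selection, and in their application a covariate is judged irrelevant because its selected parameter equals one. This raises two questions: does $\mathsf P(\tilde\lambda^*=1)$ tend to one, or at least to a positive limit, and how fast can the convergence be?

We answer both questions for smooth models and kernels in which the $d$ relevant covariates are continuous, the quantile function has non-vanishing gradient, and the irrelevant covariates are mutually independent. All smoothing parameters are chosen jointly, with relevant bandwidths of order $n^{-1/(d+4)}$. Our main result is a lower bound on $1-\tilde\lambda^*$ and $(\tilde h^*)^{-2}$. It implies that **the probability of exact removal tends to zero, for every $d$**. If the optimal relevant bandwidths are interior to the search range, these two quantities have the following orders, up to factors $n^{o_P(1)}$.

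| $d$ | Order of $1-\tilde\lambda^*$ and $(\tilde h^*)^{-2}$ |
|---|---|
| 1 | $n^{-1/10}$ or $n^{-2/5}$, each with limiting probability $1/2$ |
| 2 | $n^{-1/6}$ or $n^{-1/3}$, each with limiting probability $1/2$ |
| 3 | $n^{-3/14}$ or $n^{-2/7}$, each with limiting probability $1/2$ |
| $\ge4$ | $n^{-(d+2)/(3d+12)}$ |

The cause is a rough component of the criterion that is lost when the estimator is linearised. Irregular CV criteria have appeared in other problems. Hall and Kang (2005) show that leave-one-out selection fails for kernel classifiers, and Maillard (2021) obtains a Brownian approximation to hold-out criteria in density estimation. The balance between a parabola and Brownian noise that gives our rate for $d\ge4$ is that of Kim and Pollard (1990).

Two difficulties are specific to our problem. First, the criterion must be resolved at scales on which most fitted quantiles do not move at all. We do this by integrating over the level sets of the kernel score, which are smooth although the estimator is not. Second, the relevant bandwidths are selected from the same rough criterion, so its behaviour at a fixed bandwidth is not enough. We handle this by conditioning on everything except one irrelevant covariate and using logarithmically many scales at once.

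Section 2 describes the estimator and the criterion. Section 3 gives the assumptions and main results, Section 4 treats grid search, and Section 5 concludes. Appendix A proves the theorems and Appendix B proves the technical lemmas.

## 2 Cross-Validated Quantile Estimation

Let $(X_i,Z_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Z,Y)$, with law $P$. The vector $X\in\mathbb R^d$ contains the relevant covariates and $Z=(Z_1,\dots,Z_m)$ the irrelevant ones. Both $d\ge1$ and $m\ge1$ are fixed. For fixed $\tau\in(0,1)$, let $q(x)$ be the conditional $\tau$-quantile of $Y$ given $X=x$, and let $\rho_\tau(u)=u[\tau-I(u<0)]$. Throughout,
$$h=n^{-1/(d+4)},\qquad\text{so that}\qquad nh^d=h^{-4}.$$

The relevant covariates have bandwidths $a_1h,\dots,a_dh$. For the irrelevant ones we put $t_l=1-\tilde\lambda_l$ in the discrete case and $t_l=\tilde h_l^{-2}$ in the continuous case. With a univariate kernel $k$, the respective weights are
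$$L_{l,t}(z,z')=(1-t)^{I(z\ne z')}\qquad\text{and}\qquad L_{l,t}(z,z')=k\big(\sqrt t\,(z-z')\big)/k(0).$$
Thus $Z_l$ is *removed* when $t_l=0$. Let $\bar L_{l,t}(z,z')=L_{l,t}(z,z')/\mathsf EL_{l,t}(z,Z_l)$, $\theta=(a,t)$, and
$$w_\theta(x,z;x',z')=\prod_{s=1}^d\frac1{a_s}k\Big(\frac{x_s'-x_s}{a_sh}\Big)\prod_{l=1}^m\bar L_{l,t_l}(z_l,z_l').$$
The normalisation in $\bar L$ does not depend on $(x',z')$, so it does not affect the estimator.

The leave-one-out estimate $\widehat Q_{(-i)}(\theta)$ is the smallest minimiser in $y$ of
$$\sum_{j\ne i}\rho_\tau(Y_j-y)\,w_\theta(X_i,Z_i;X_j,Z_j),$$
and is zero if all the weights vanish. The criterion of Chen *et al.* (2019), with a trimming weight depending on $X$, is
$$\mathrm{CV}(\theta)=\frac1n\sum_{i=1}^n\rho_\tau\big(Y_i-\widehat Q_{(-i)}(\theta)\big)W(X_i).$$
It takes finitely many values. We let $\theta^*=(a^*,t^*)$ be any measurable choice of a global minimiser over
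$$\Theta=[a_-,a_+]^d\times[0,1]^m,\qquad 0<a_-<a_+<\infty .$$

## 3 Asymptotic Theory

**ASSUMPTION 1.** *The variables $(X,Y),Z_1,\dots,Z_m$ are independent. Each $Z_l$ either has finite support with at least two points, or is supported on a compact interval on which it has a density bounded away from zero.*

**ASSUMPTION 2.** *On a bounded open set $\mathcal X$, the vector $X$ has a positive, infinitely differentiable density $f$. The conditional distribution function $F(y|x)$ is infinitely differentiable on $\mathcal X\times\mathbb R$, with positive density $f(y|x)$. The gradient of $q$ does not vanish on $\mathcal X$.*

**ASSUMPTION 3.** *The kernel $k$ is an infinitely differentiable, symmetric, compactly supported density with $k(0)>0$ and $k''(0)<0$. The weight $W\ge0$ is infinitely differentiable, is not identically zero, and has compact support in $\mathcal X$.*

Put $\Psi(x,y)=f(x)[F(y|x)-\tau]$, $p(x)=f(x)f(q(x)|x)$, $\mu_2=\int u^2k(u)\,du$ and $\nu_0=(\int k^2)^d$. Let $\Psi_{ss}=\partial^2\Psi/\partial x_s^2$, and let $Z_l'$ be an independent copy of $Z_l$. The leading term of the rescaled excess risk is
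$$M_0(\theta)=\frac12\int\frac{W(x)}{p(x)}\bigg[\Big(\frac{\mu_2}2\sum_{s=1}^da_s^2\Psi_{ss}(x,q(x))\Big)^2+\frac{\tau(1-\tau)\nu_0f(x)}{a_1\cdots a_d}\prod_{l=1}^m\mathsf E\bar L_{l,t_l}^2(Z_l,Z_l')\bigg]dx .$$

**ASSUMPTION 4.** *The function $M_0(\cdot,0)$ attains its minimum over $[a_-,a_+]^d$ at an interior point $a^0$.*

**REMARK 3.1.** No moment of $Y$ is required. All four assumptions hold, for example, if $X$ is uniform on $[1,2]^d$, $Y=\sum_sX_s^2+e$ with independent standard normal $e$, $\tau=1/2$, the $Z_l$ are independent Bernoulli variables, $k(u)\propto\exp\{-1/(1-u^2)\}$ on $(-1,1)$, $W$ is a smooth bump inside the cube, and $[a_-,a_+]$ is wide enough.

Our smoothness and gradient conditions are stronger than those of Chen *et al.* (2019), and we do not include relevant discrete covariates. The bias in $M_0$ contains a term involving the slope of the error density at zero, which is absent from their (3.2). The two biases agree up to the factor $-p(x)$ when that slope vanishes.

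Define
$$\alpha=\min\Big\{\frac d2,\frac{d+2}3\Big\},\qquad\beta=\max\Big\{2,\frac{d+2}3\Big\}.$$

**THEOREM 3.1.** *Under Assumptions 1–3, for every $\epsilon>0$,*
$$\mathsf P\Big(\min_{1\le l\le m}t_l^*\ge h^{\beta+\epsilon}\Big)\to1 .$$
*In particular, the probability that some irrelevant covariate is removed tends to zero.*

The next theorem shows that $\beta$ cannot be replaced by a smaller number.

**THEOREM 3.2.** *Let Assumptions 1–4 hold.*

*(i) If $d\ge4$, then $\log t_l^*/\log h\to(d+2)/3$ in probability for each $l$.*

*(ii) If $d\le3$, then $(\log t_l^*/\log h)_{l\le m}$ converges in distribution to a vector of independent variables, each equal to $d/2$ or $2$ with probability $1/2$.*

**REMARK 3.2.** The exponents have a simple heuristic explanation. As $t_l$ moves from $0$ to $t$, the change in $n\mathrm{CV}$ behaves like
$$c\,h^{-d}t^2+\zeta\,h^{-d/2}t+h^{1-d/2}\,\mathbb B(t),$$
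where $\zeta$ is centred normal and $\mathbb B$ has Brownian scaling. For $d\le3$ and $\zeta<0$, the first two terms put the minimum at $t\asymp h^{d/2}$. For $\zeta>0$ they would put it at zero, but the third term dominates when $t\ll h^2$ and moves the minimum off the boundary. For $d\ge4$, the first and third terms balance at $t\asymp h^{(d+2)/3}$. The proofs do not assume this representation.

**REMARK 3.3.** These results agree with the convergence statements (3.9) and (3.10) of Chen *et al.* (2019), and show that they cannot be strengthened to exact removal. They also apply to a minimiser over any larger search set, provided that it lies in $\Theta$ with probability tending to one.

## 4 Extension to Grid Search

In practice the criterion is minimised at a finite resolution. For $\gamma>0$, let $\Theta_\gamma$ consist of those $\theta\in\Theta$ for which every $t_l$ is an integer multiple of $h^\gamma$. Let $(a^\gamma,t^\gamma)$ be a measurable minimiser of CV over $\Theta_\gamma$.

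**THEOREM 4.1.** *Under Assumptions 1–4, for each $l$,*
$$\lim_{n\to\infty}\mathsf P(t_l^\gamma=0)=\begin{cases}1,&0<\gamma<\alpha,\\ 1/2,&\alpha<\gamma<\beta,\\ 0,&\gamma>\beta .\end{cases}$$
*The middle range is non-empty exactly when $d\le3$. In that range, the number of removed covariates is asymptotically binomial with parameters $m$ and $1/2$.*

For $d=1$ the two critical meshes are $n^{-1/10}$ and $n^{-2/5}$. Asymptotically, therefore, whether an irrelevant covariate receives the value $\tilde\lambda=1$ depends on how finely the criterion is searched.

## 5 Conclusions

In the smooth models considered here, exact minimisation of check-function CV retains every irrelevant covariate with probability tending to one. We have found the exact exponents at which the smoothing parameters approach their extremes, and hence the grid resolutions at which removal is restored. The results do not identify factors of order $n^{o(1)}$. They also do not cover kernels of limited smoothness or quantile functions with critical points in the support of $W$.

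## Appendix A: Proofs of the Asymptotic Results

Constants $c,C>0$ may change between occurrences, and $|\cdot|$ is the maximum norm. The symbol $\partial_\theta^j$ denotes any partial derivative of order $j$. For a function $T$ of $\theta$, the increment $\Delta T=T(\theta)-T(\theta')$ has *length* $\delta=|\theta-\theta'|$. Put
$$\sigma(\delta)=h^{1-d/2}\delta^{1/2}.$$

A quantity is *negligible* if it is $O(n^{-K})$ for every $K$, and such additive terms are omitted. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. Adapting the notation of Erdős, Knowles and Yau (2013), we write $U\prec V$, or $U=O_\prec(V)$, if for every $\epsilon>0$ we have $|U|\le n^\epsilon V$ w.o.p. This is required simultaneously over all arguments that have not been fixed. Every variable whose expectation we take is bounded by a polynomial in $n$ and the number of observations. Hence $U\prec V$ with deterministic $V$ gives the corresponding bounds for all moments and conditional moments.

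**Poissonisation.** We work with a Poisson process $\Pi$ of points $o=(x,z,v)$ with intensity $nP$, where $v$ is the response. Let $\mathcal X_0\subset\mathcal X$ be a compact neighbourhood of the support of $W$. Put $\pi=\mathsf P(X\in\mathcal X_0)\in(0,1)$, and let $N$ count the points with $x\in\mathcal X_0$. For large $n$ only these points matter.

Their law under fixed sample size has density $\mathsf P(N_{n(1-\pi)}=n-j)/\mathsf P(N_n=n)$ on $\{N=j\}$ with respect to their Poisson law, where $N_u$ is Poisson with mean $u$. By the local limit theorem, this density is
$$(1-\pi)^{-1/2}\exp\Big\{-\frac{(N-n\pi)^2}{2n(1-\pi)}\Big\}+o(1)\tag{A.1}$$
uniformly in $N$. Events of vanishing probability therefore transfer to fixed sample size. So does the limit law of any statistic that is asymptotically independent of $(N-n\pi)/\sqrt n$.

**Decomposition of the criterion.** Let $\xi_y(v)=I(v\le y)-\tau$ and define the score
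$$S_\theta(x,z,y)=h^4\sum_{o'\in\Pi}w_\theta(x,z;x',z')\,\xi_y(v').$$
Let $\hat q_\theta(x,z)$ be $\inf\{y:S_\theta(x,z,y)\ge0\}$, projected onto $[q(x)-1,q(x)+1]$.

Choose a smooth $\chi\ge0$, supported in $[-1,1]^d$, whose integer translates sum to one. For $B\in\mathbb Z^d$ put $\omega_B(x)=W(x)\chi(x/h-B)$. We call $B$ a *block*; $O(h^{-d})$ blocks have $\omega_B\not\equiv0$. For a given block let
$$g_\theta(o;\Pi)=\omega_B(x)\int_{q(x)}^{\hat q_\theta(x,z)}\xi_y(v)\,dy,\qquad \tilde g_\theta(o;\Pi)=-\frac{\omega_B(x)}{p(x)}\,\xi_{q(x)}(v)\,S_\theta(x,z,q(x)),$$
$$\mathcal C_B=\sum_{o\in\Pi}g_\theta(o;\Pi\setminus o),\qquad\Lambda_B=n\int g_\theta(o;\Pi)\,dP,\qquad U_B=\sum_{o\in\Pi}\tilde g_\theta(o;\Pi\setminus o).$$
The smooth and rough parts are
$$A_B=\Lambda_BI(\Omega_B)+U_B,\qquad R_B=\mathcal C_B-\Lambda_B-U_B,$$
where $\Omega_B$ is an event of overwhelming probability defined in Appendix B. Dropping the subscript $B$ means summing over blocks, and $M=\mathsf EA$.

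We have $\rho_\tau(v-b)-\rho_\tau(v-a)=\int_a^b\xi_y(v)\,dy$, a form of the identity of Knight (1998). By Lemma B.1, the projection in $\hat q_\theta$ is inactive w.o.p., also after deleting a point. Hence, w.o.p., $n\mathrm{CV}(\theta)$ differs from
$$\mathcal C(\theta)=A(\theta)+R(\theta)$$
by a term that does not depend on $\theta$.

**Three standard facts.** A variable indexed by $B$ is *local* if it depends only on the points with $|x-hB|\le Ch$. Local variables form a finitely dependent field, which splits into a bounded number of independent families. All the block variables above are local.

(F1) The Mecke formula gives $\mathsf E\sum_{o\in\Pi}u(o;\Pi\setminus o)=n\int\mathsf Eu(o;\Pi)\,dP$, and likewise for sums over distinct pairs (Last and Penrose, 2017, Chapter 4). Since $\int\tilde g_\theta\,dP=0$, we have $\mathsf EU_B=\mathsf ER_B=0$.

(F2) If the $T_B$ are local, $T_B\prec b_1$ and $\sum_B\operatorname{Var}T_B\prec b_2^2$, then $\sum_B(T_B-\mathsf ET_B)\prec b_1+b_2$. This follows from Rosenthal's inequality with arbitrarily high moments, and holds simultaneously for polynomially many such sums.

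(F3) For a centred, finitely dependent field on $\mathbb Z^d$ whose sum has variance one, the Kolmogorov distance of the sum from $N(0,1)$ is at most $C\sum_B\mathsf E|T_B|^3$. Here $C$ depends only on $d$ and the dependence range (Chen and Shao, 2004).

The following lemmas require only Assumptions 1–3.

**LEMMA A.1.** *(i) For every $j$, $\partial_\theta^j(A-M)\prec h^{-d/2}$. Moreover, $h^dM\to M_0$ in $C^2(\Theta)$.*

*(ii) The derivative $\partial M/\partial t_l$ is uniformly negligible on the face $\{t_l=0\}$.*

*(iii) For deterministic $\theta_n=(a_n,0)\in\Theta$, let $\zeta_l=h^{d/2}\,\partial A(\theta_n)/\partial t_l$. There are constants $s_{nl}\ge c$ such that*
$$\big(\zeta_1/s_{n1},\dots,\zeta_m/s_{nm},\,(N-n\pi)/\sqrt{n\pi}\big)\xrightarrow{d}N(0,I_{m+1}).$$

**LEMMA A.2.** *Simultaneously over all increments,*
$$\Delta R_B\prec h^{5/3}+h^{-1/3}\delta,\qquad\Delta R\prec\sigma(\delta)+h^{1/6-d/2}\delta+h^{5/3}.$$

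**LEMMA A.3.** *Fix $\epsilon>0$. The following bounds hold uniformly for large $n$.*

*(i) For deterministic increments of lengths $n^{-2}\le\delta_2\le\delta_1\le h^{2+\epsilon}$,*
$$|\mathsf E(\Delta_1R_B\,\Delta_2R_{B'})|\le Ch^2(\delta_1\delta_2)^{1/2}\big[(\delta_2/\delta_1)^{1/6}+h^{\epsilon/2}\big].$$

*(ii) Let $R'$ be computed after replacing the $l$-th irrelevant covariate of every point by an independent copy. If $\theta$ is deterministic and $n^{-2}\le t_l\le h^{2+\epsilon}$, then $\mathsf E[R(\theta)-R'(\theta)]^2\ge c\,\sigma^2(t_l)$.*

If the copy in (ii) is adjoined as an $(m+1)$-th covariate, then $R(\theta)-R'(\theta)$ is an increment of length $t_l$ in the enlarged model. That model also satisfies Assumptions 1–3, so (i) applies to such differences.

**PROOF OF THEOREM 3.1.** Fix $l$ and $0<\epsilon<1/24$. We show that $t_l^*>h^{\beta+3\epsilon}$ with probability tending to one. Choose $u_0\in(h^{\beta+\epsilon}/2,\,h^{\beta+\epsilon}]$ and put
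$$J=\lfloor\epsilon\log_2(1/h)\rfloor,\qquad u_j=2^{-j}u_0,\qquad\sigma_j=\sigma(u_j),\qquad1\le j\le J .$$
Since $u_J\ge h^{\beta+2\epsilon}/2$ and $\beta\le d+1$,
$$h^{5/3}\le Ch^{1/6-\epsilon}\sigma_J\le Ch^{1/8}\sigma_J.\tag{A.2}$$

Let $\mathcal N$ be an $n^{-2}$-net of polynomial size in the face $\{t_l=0\}$ of the search set, and let $\hat\vartheta$ minimise $\mathcal C$ over $\mathcal N$. Let $\mathcal F$ be generated by $\Pi$ with the $l$-th irrelevant covariate erased. The criterion on the face does not involve that covariate, so we may take $\hat\vartheta$ to be $\mathcal F$-measurable. With $e_l$ the unit vector in the direction $t_l$, define for $\vartheta\in\mathcal N$
$$T_{jB}(\vartheta)=\frac{R_B(\vartheta+u_je_l)-R_B(\vartheta)}{\sigma_j},\qquad T_j=\sum_BT_{jB}.$$
Lemma A.2 and (A.2) give $T_{jB}\prec h^{1/8}$.

*Step 1: reduction to the rough part.* For $\vartheta$ on the face and $t\le h^{\beta+\epsilon}$, Lemma A.1(i),(ii) gives
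$$A(\vartheta+te_l)-A(\vartheta)\prec h^{-d/2}t+h^{-d}t^2\le2h^{\epsilon/2}\sigma(t).\tag{A.3}$$
The last inequality uses $\beta\ge2$ and $\beta\ge(d+2)/3$.

Take any $\theta$ in the search set with $t_l\le h^{\beta+3\epsilon}$. Project it onto the face and then move to the nearest point of $\mathcal N$. By (A.2), (A.3) and Lemmas A.1(i) and A.2, this changes $\mathcal C$ by $O_\prec(h^{\epsilon/2}\sigma_J)$. Hence, w.o.p., every such $\theta$ satisfies
$$\mathcal C(\theta)\ge\mathcal C(\hat\vartheta)-\sigma_J/4 .$$
If $T_j(\hat\vartheta)\le-1$ for some $j$, then (A.3) gives $\mathcal C(\hat\vartheta+u_je_l)\le\mathcal C(\hat\vartheta)-\sigma_J/2$. It therefore suffices to prove
$$\mathsf P\Big(\min_{j\le J}T_j(\hat\vartheta)\le-1\Big)\to1.\tag{A.4}$$

*Step 2: conditional means.* Let $\bar T_j=\mathsf E(T_j|\mathcal F)$. Fix $\vartheta$ and signs $\iota_j=\pm1$. The variables $\mathsf E(\sum_j\iota_jT_{jB}|\mathcal F)$ are local, centred, and bounded by one w.o.p. By Jensen's inequality and Lemma A.3(i), their variances sum to at most
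$$C\sum_{j,j'\le J}\big(2^{-|j-j'|/6}+h^{\epsilon/2}\big)\le CJ .$$
Truncate them at one and apply Bernstein's inequality to each independent family. For $C_1\ge1$ this gives
$$\mathsf P\Big(\sum_j\iota_j\bar T_j(\vartheta)>C_1J\Big)\le Ce^{-cC_1J}.$$
There are polynomially many choices of $\vartheta$ and the signs, and $J\asymp\log n$. For a sufficiently large fixed $C_1$ we therefore have, with probability tending to one,
$$\max_{\vartheta\in\mathcal N}\sum_{j\le J}|\bar T_j(\vartheta)|\le C_1J.\tag{A.5}$$

*Step 3: conditional covariances.* Let $V_{jj'}=\operatorname{Cov}(T_j,T_{j'}|\mathcal F)$, and define $T_j'$ from $R'$. Then
$$\mathsf EV_{jj'}=\tfrac12\mathsf E[(T_j-T_j')(T_{j'}-T_{j'}')].$$
Only $O(h^{-d})$ pairs of blocks contribute. Lemma A.3 and the remark after it give
$$c\le\mathsf EV_{jj}\le C,\qquad|\mathsf EV_{jj'}|\le C\big(2^{-|j-j'|/6}+h^{\epsilon/2}\big).\tag{A.6}$$

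Given $\mathcal F$, the erased covariates are independent, so the field $(T_{jB})_B$ remains finitely dependent. Thus $V_{jj'}$ is a sum of local variables, each $O_\prec(h^{1/4})$, whose expected absolute values have a bounded sum. Their variances sum to $O_\prec(h^{1/4})$. Similarly, the local variables $\mathsf E(|T_{jB}|^3|\mathcal F)$ are $O_\prec(h^{3/8})$, and their expectations sum to $O_\prec(h^{1/8})$. By (F2), simultaneously in $\vartheta\in\mathcal N$, $j$ and $j'$,
$$V_{jj'}-\mathsf EV_{jj'}\prec h^{1/8},\qquad\sum_B\mathsf E(|T_{jB}|^3|\mathcal F)\prec h^{1/8}.\tag{A.7}$$

*Step 4: conclusion.* Fix an integer $J_0$. Work on an $\mathcal F$-measurable event of probability tending to one on which (A.5) holds and both quantities in (A.7) are at most $h^{1/9}$ in absolute value. At least $J/2$ indices satisfy $|\bar T_j(\hat\vartheta)|\le2C_1$. Select $J_0$ of them, $\mathcal F$-measurably, at mutual distance at least $\lfloor J/(2J_0)\rfloor$.

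Consider any sequence of realisations in this event, and pass to a subsequence on which the selected conditional means and covariances converge. By (A.6), (A.7), (F3) and the Cramér–Wold device, the selected $T_j(\hat\vartheta)$ converge conditionally to independent normal variables. Their means are at most $2C_1$ and their variances at least $c$. Consequently
$$\limsup_n\mathsf P\Big(\min_jT_j(\hat\vartheta)>-1\Big)\le\Phi\big((2C_1+1)/\sqrt c\big)^{J_0},$$
where $\Phi$ is the standard normal distribution function. Letting $J_0\to\infty$ proves (A.4), and (A.1) transfers the result to fixed sample size. □

**PROOF OF THEOREM 3.2.** In the variables $a_s^2$, the function $M_0(\cdot,0)$ is a convex quadratic plus a positive multiple of $\prod_s(a_s^2)^{-1/2}$. Its minimiser $a^0$ is therefore unique, with positive definite Hessian. Also,
$$\mathsf E\bar L_{l,t}^2=1+\mathsf E(\bar L_{l,t}-1)^2 .$$
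This exceeds one for $t>0$, and equals $1+c_lt^2+O(t^3)$ with $c_l>0$ by (B.1) below. Hence $(a^0,0)$ is the unique minimiser of $M_0$ on $\Theta$, and the full Hessian there is positive definite.

Let $a_n$ minimise $M(\cdot,0)$ and put $\theta_n=(a_n,0)$. By Lemma A.1(i),(ii), $a_n\to a^0$ and $\nabla M(\theta_n)$ is negligible. Taylor's formula near $\theta_n$, and uniform convergence elsewhere, give
$$M(\theta)-M(\theta_n)\ge ch^{-d}|\theta-\theta_n|^2 .$$
With $\delta=|\theta^*-\theta_n|$, the inequality $\mathcal C(\theta^*)\le\mathcal C(\theta_n)$ and Lemmas A.1(i) and A.2 yield
$$h^{-d}\delta^2\prec h^{-d/2}\delta+h^{1-d/2}\delta^{1/2}+h^{5/3}.$$
Therefore
$$|\theta^*-\theta_n|\prec h^{d/2}+h^{(d+2)/3}\le2h^\alpha.\tag{A.8}$$
For $d\ge4$ we have $\alpha=\beta$, so (i) follows from (A.8) and Theorem 3.1.

Now let $d\le3$ and $0<\epsilon<1/4$. Let $\theta(t)$ be $\theta^*$ with $t_l^*$ replaced by $t$, and put $\kappa_l=\partial^2M_0(a^0,0)/\partial t_l^2>0$. By (A.8) and Lemmas A.1 and A.2, w.o.p. and uniformly for $t\le h^{d/2-\epsilon}$,
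$$\mathcal C(\theta(t))-\mathcal C(\theta(0))=[\zeta_l+o(1)]h^{-d/2}t+\tfrac12[\kappa_l+o(1)]h^{-d}t^2+O_\prec\big(\sigma(t)+h^{5/3}\big).\tag{A.9}$$
The point $t_l^*$ lies in this range w.o.p. and minimises the left side. Fix $\eta>0$.

If $\zeta_l\ge\eta$, then (A.9) gives $t_l^*\prec h(t_l^*)^{1/2}+h^{5/3+d/2}$, and so $t_l^*\prec h^2$.

If $\zeta_l\le-\eta$, take $t=\eta h^{d/2}/\kappa_l$. Then $\sigma(t)=O(h^{1/4})$, so (A.9) is at most $-\eta^2/(2\kappa_l)+o(1)$. For $t\le h^{d/2+\epsilon}$ it is $o(1)$, because $\zeta_l\prec1$. Hence $t_l^*>h^{d/2+\epsilon}$.

Together with Theorem 3.1 and (A.8), this shows that $\log t_l^*/\log h$ equals $2+o_P(1)$ on $\{\zeta_l\ge\eta\}$ and $d/2+o_P(1)$ on $\{\zeta_l\le-\eta\}$. By Lemma A.1(iii) and (A.1), also under fixed sample size, the signs of the $\zeta_l$ are asymptotically independent and fair, and $\limsup_n\mathsf P(|\zeta_l|<\eta)\le C\eta$. Letting $\eta\to0$ proves (ii). □

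**PROOF OF THEOREM 4.1.** Since $\theta_n\in\Theta_\gamma$, (A.8) holds for the grid minimiser. This forces $t_l^\gamma=0$ w.o.p. when $\gamma<\alpha$.

Let $\alpha<\gamma<\beta$. The argument following (A.9) applies after rounding $\eta h^{d/2}/\kappa_l$ to the grid, whose mesh is $o(h^{d/2})$. On $\{\zeta_l\le-\eta\}$ it gives $t_l^\gamma>0$. On $\{\zeta_l\ge\eta\}$ it gives $t_l^\gamma\prec h^2$, and hence $t_l^\gamma=0$. The joint limit of the signs gives both claims for this range.

If $\gamma>\beta$, repeat the proof of Theorem 3.1 with $3\epsilon<\gamma-\beta$ and with $u_0/h^\gamma$ a power of two. All comparison points then belong to $\Theta_\gamma$. □

## Appendix B: Proofs of the Technical Lemmas

A smooth even function is a smooth function of the square of its argument (Whitney, 1943), and $\mathsf EL_{l,t}(z,Z_l)\ge c$ by Assumptions 1 and 3. Thus $w_\theta$ is smooth on all of $\Theta$. Put $\psi_l=\partial_tL_{l,t}|_{t=0}$. This is $-I(z\ne z')$ in the discrete case and $k''(0)(z-z')^2/[2k(0)]$ in the continuous case. Then
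$$\dot L_l(z,z'):=\partial_t\bar L_{l,t}(z,z')|_{t=0}=\psi_l(z,z')-\mathsf E\psi_l(z,Z_l),$$
and for all $z$ in the support of $Z_l$,
$$\mathsf E\dot L_l(z,Z_l)=0,\qquad\mathsf E\dot L_l^2(z,Z_l)\ge c.\tag{B.1}$$

Below, $x$ is within $O(h)$ of the support of $W$, and $|y-q(x)|\le1$. Derivatives in $z$ refer to its continuous coordinates. We suppress arguments that are held fixed.

**LEMMA B.1.** *Let $\mathcal E=S_\theta-\Psi$. For all $i,j\ge0$,*
$$\partial_x^i\partial_{\theta,z}^j\mathcal E\prec h^{2-i},\qquad\partial_\theta^j[\mathcal E(y)-\mathcal E(y')]\prec h^2|y-y'|^{1/2}+h^4.\tag{B.2}$$
*Furthermore,*
$$y-\hat q_\theta\prec h^4+|S_\theta(y)|,\qquad\hat q_\theta-q=-S_\theta(q)/p+O_\prec(h^3),\tag{B.3}$$
$$\Delta\hat q\prec h^4+h^2\delta,\qquad\Delta\hat q=-\Delta S(q)/p+O_\prec(h^4+h^3\delta^{1/2}).\tag{B.4}$$

**PROOF.** We have
$$\mathsf ES_\theta=\int\Psi(x_1+ha_1u_1,\dots,x_d+ha_du_d,y)\prod_sk(u_s)\,du .$$
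By symmetry of $k$, every derivative of $\mathsf E\mathcal E$ is $O(h^2)$.

The centred parts in (B.2) are compensated Poisson sums. In the first bound, the summands are $O(h^{4-i})$ on a set of intensity $O(h^{-4})$. In the second, they are $O(h^4)$ on a set of intensity $O(h^{-4}|y-y'|)$. Bernstein's inequality gives (B.2) on any net of polynomial size. It extends from a sufficiently fine net because the summands are Lipschitz in $(x,z,\theta)$ with polynomial constants, and each cell of the $y$-net contains $O_\prec(1)$ responses.

By (B.2), $S_\theta$ changes sign inside $(q-1,q+1)$ w.o.p., also after a perturbation of size $O(h^4)$. Its jumps are $O_\prec(h^4)$, so $S_\theta(\hat q_\theta)\prec h^4$. Hence
$$\Psi(y)-\Psi(\hat q_\theta)=S_\theta(y)+O_\prec\big(h^2|y-\hat q_\theta|^{1/2}+h^4\big).$$
Since $\partial_y\Psi\ge c$, the first part of (B.3) follows. Taking $y=q$ gives $\hat q_\theta-q\prec h^2$ and then the second part. For (B.4), take $y=\hat q_{\theta'}$ and use
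$$S_\theta(\hat q_{\theta'})=\Delta S(\hat q_{\theta'})+O_\prec(h^4)=\Delta S(q)+O_\prec(h^3\delta+h^4).\qquad\square$$

**Level sets.** Fix a block and write $\omega=\omega_B$. After permuting and reflecting coordinates, write $x=(r,\bar x)$, where $\partial_rq\ge c$ near the block. On $\{y=q(x)\}$ we have $\partial_r\Psi=-p\,\partial_rq$. We can therefore choose a box in $(r,\bar x,y)$, with sides $O(h)$, such that:

- its interior contains all $(x,y)$ with $x\in\operatorname{supp}\omega$ and $|y-q(x)|\le h$;
- $\partial_r\Psi\le-c$ throughout;
- $\Psi\ge h$ at the lower end in $r$, and $\Psi\le-h$ at the upper end.

Let $\Omega_B(\theta)$ be the event that $|\mathcal E|\le h^{3/2}$ and $|\partial_r\mathcal E|\le h^{1/2}$ on this box for all $z$. Put $\Omega_B=\bigcap_\theta\Omega_B(\theta)$. By (B.2), it holds w.o.p.

On $\Omega_B(\theta)$, the function $r\mapsto S_\theta$ has a unique zero $b_\theta(\bar x,z,y)$ in the box. For $x\in\operatorname{supp}\omega$,
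$$y<\hat q_\theta(x,z)\iff S_\theta(x,z,y)<0\iff r>b_\theta(\bar x,z,y).\tag{B.5}$$
Let $b_0(\bar x,y)$ be the zero of $\Psi$. Repeated differentiation of $\partial_\theta b_\theta=-\partial_\theta S/\partial_rS$, together with (B.2), gives
$$\partial_\theta^j(b_\theta-b_0)\prec h^2\quad(j\ge0),\qquad\Delta b=\frac{\Delta S}{|\partial_r\Psi|}\Big|_{r=b_0}+O_\prec(h^3\delta).\tag{B.6}$$
We write $d\nu=d\bar x\,dy\,P(dz)$ on the box. This measure has total mass $O(h^d)$.

The next lemma controls the effect of inserting one observation. Call a smooth function *regular* if its derivatives of order $i$ in the $r$-variables, and of any order in $\theta$, are $O(h^{-i})$. A dot denotes a derivative in $\theta$ along a unit vector.

**LEMMA B.2.** *(i) Let $F=S_\theta+h^4sw_\theta$ with $|s|\le1$, and let $\mathcal I=\int\phi\,I(F<0)\,dr$. Suppose $w_\theta$ and $\phi$ are regular, and $\phi$ does not depend on $(\theta,s)$ and is supported inside the box. Then*
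$$\partial_s\partial_\theta\mathcal I=-h^4\frac{\phi\,\dot w}{|\partial_r\Psi|}\Big|_{r=b_0}+O_\prec(h^5).$$

*(ii) For two blocks, let $F_i=S_{\theta_i}(r_i,\bar x_i,z_i,y_i)+h^4s_iw_{i,\theta_i}(r_1,r_2)$ and $\mathcal I=\iint\phi\,I(F_1<0)I(F_2<0)\,dr_1dr_2$, under the same conditions. Then*
$$\partial_{s_1}\partial_{s_2}\partial_{\theta_1}\partial_{\theta_2}\mathcal I=h^8\frac{\phi\,\dot w_1\dot w_2}{|\partial_r\Psi(x_1,y_1)\,\partial_r\Psi(x_2,y_2)|}\Big|_{r_i=b_0(\bar x_i,y_i)}+O_\prec(h^9).$$

**PROOF.** We start with (ii). The Jacobian $\mathbf J$ of $(F_1,F_2)$ in $(r_1,r_2)$ has diagonal entries at most $-c$ and off-diagonal entries $O(h^3)$, so the map is injective. The signs at the ends of the boxes give a unique zero $r$, which is within $O_\prec(h^2)$ of the zeros of $\Psi$. Smooth the indicators, differentiate, change variables to $(F_1,F_2)$, and remove the smoothing. This gives
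$$\partial_{\theta_1}\partial_{\theta_2}\mathcal I=G\dot F_1\dot F_2,\qquad G=\phi/\det\mathbf J,$$
evaluated at the zero.

Let $\mathrm d_j$ be the total derivative in $s_j$. Implicit differentiation and (B.2) give $\mathrm d_jr\prec h^4$ and $\mathrm d_1\mathrm d_2r\prec h^7$. Hence
$$G\prec1,\qquad\mathrm d_jG\prec h^3,\qquad\mathrm d_1\mathrm d_2G\prec h^6,$$
$$\dot F_i\prec h^2,\qquad\mathrm d_j\dot F_i=I(i=j)h^4\dot w_i+O_\prec(h^5),\qquad\mathrm d_1\mathrm d_2\dot F_i\prec h^7.$$
The product rule yields $h^8G\dot w_1\dot w_2+O_\prec(h^9)$. Moving $r$ to the zeros of $\Psi$, and replacing $\det\mathbf J$ by the stated denominator, costs a further $O_\prec(h^9)$.

For (i), $\partial_\theta\mathcal I=-\phi\dot F/|\partial_rF|$ at the zero, and the same first-derivative bounds apply. □

**LEMMA B.3.** *For two deterministic increments and blocks $B_1,B_2$, let $u_i=\Delta_ig-\Delta_i\tilde g$, formed with the weight $\omega_{B_i}$. Then*
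$$\mathsf E(\Delta_1R_{B_1}\Delta_2R_{B_2})=n\int\mathsf E(u_1u_2)\,dP+O_\prec(h\delta_1\delta_2).\tag{B.7}$$
*Both terms on the right vanish unless $|B_1-B_2|\le C$. In addition,*
$$\mathsf E(\Delta R_B)^2\prec h^2\delta+h\delta^2.\tag{B.8}$$

**PROOF.** We have $\Delta_iR_{B_i}=\sum_ou_i(o;\Pi\setminus o)-n\int u_i\,dP$. Write $D_{o'}u(o)=u(o;\Pi\cup o')-u(o;\Pi)$. Expanding the product and applying (F1) shows that the remainder in (B.7) is exactly
$$n^2\,\mathsf E\iint D_{o_2}u_1(o_1)\,D_{o_1}u_2(o_2)\,P(do_1)P(do_2).\tag{B.9}$$
This vanishes for distant blocks. Expand the double integral into four terms, according to the choice of $g$ or $\tilde g$ in each factor. We show that each equals the $(\tilde g,\tilde g)$ term up to $O_\prec(h^{2d+9}\delta_1\delta_2)$. Note that
$$D_{o_2}\Delta\tilde g(o_1)=-h^4\frac{\omega(x_1)}{p(x_1)}\,\xi_{q(x_1)}(v_1)\,\xi_{q(x_1)}(v_2)\,\Delta w(x_1,z_1;x_2,z_2).\tag{B.10}$$

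By (B.5), $\Delta g(o_1)=\omega(x_1)\int\xi_{y_1}(v_1)\,\Delta I(S(y_1)<0)\,dy_1$. Inserting $o_2$ adds $h^4\xi_{y_1}(v_2)w_\theta$ to the score.

For the $(g,g)$ term, fix $(\bar x_i,z_i,y_i)$, $i=1,2$. The integrand depends on each $v_i$ only through its position relative to $y_1$ and $y_2$. For each of the nine pairs of positions, let $\phi$ be the product of the two block weights, the design densities and the conditional probabilities of these positions. This function is regular. Integrate Lemma B.2(ii) along the two increments, over $s_1$ from $0$ to $\xi_{y_1}(v_2)$, and over $s_2$ from $0$ to $\xi_{y_2}(v_1)$. After integration against $d\nu\,d\nu$, the error is $O_\prec(h^{2d+9}\delta_1\delta_2)$. In the leading term substitute $y_i=q(r_i,\bar x_i)$, for which $dy_i/|\partial_r\Psi|=dr_i/p(x_i)$. By (B.10), the result is the $(\tilde g,\tilde g)$ term.

For the $(g,\tilde g)$ term, fix $o_2$ and $(\bar x_1,z_1,y_1)$, and integrate out $v_1$. The factor $D_{o_1}\Delta_2\tilde g(o_2)$ then contributes $h^4\delta_2$ times a regular function of $r_1$. Lemma B.2(i) and the same substitution give the same leading term and error. The remaining term is symmetric. The four leading terms cancel, and $n^2h^{2d+9}=h$, which proves (B.7).

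For (B.8), it remains to show $n\int u^2dP\prec h^2\delta$. If $\delta\ge h^2$, then (B.4) gives $u\prec h^3\delta^{1/2}$, except when $v$ is within $O_\prec(h^2)$ of $q(x)$. In that case $u\prec h^2\delta$. Hence $n\int u^2dP\prec h^{-4}(h^6\delta+h^6\delta^2)\prec h^2\delta$.

If $\delta\le h^2$, then $n\int(\Delta\tilde g)^2dP\prec\delta^2\le h^2\delta$. Also, by (B.4)–(B.6),
$$n\int(\Delta g)^2dP\prec h^4\,n\int\omega|\Delta\hat q|\,dP\le Ch^4\,n\int|\Delta b|\,d\nu\prec h^2\delta.\qquad\square$$

**PROOF OF LEMMA A.1.** (i) On $\Omega_B$, (B.5) gives
$$\Lambda_B=n\int\!\!\int_{b_\theta}^{b_0}\omega\Psi\,dr\,d\nu,\qquad\partial_\theta\Lambda_B=n\int\frac{\omega\Psi\,\partial_\theta S}{\partial_rS}\Big|_{r=b_\theta}d\nu.\tag{B.11}$$
Since $\Psi|_{r=b_\theta}\prec h^2$, (B.6) shows that $\partial_\theta^j\Lambda_B\prec nh^dh^4=1$.

Splitting $S$ into its mean and its centred part writes $\partial_\theta^jU_B$ as the sum of a single and a double compensated Poisson integral. The kernel of order $i\in\{1,2\}$ is $O(h^{2i})$, and each argument ranges over a set of intensity $O(h^{-4})$. The $K$-th moment of such an integral is a sum over partitions of its $iK$ arguments without singletons (Last and Penrose, 2017, Chapter 12). Each term is $O(h^{2iK}(h^{-4})^{iK/2})=O(1)$.

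Thus $\partial_\theta^jA_B\prec1$ at each $\theta$, and (F2) gives $\partial_\theta^j(A-M)\prec h^{-d/2}$. Both bounds become simultaneous in $\theta$ on taking expectations in the Sobolev inequality
$$\sup_\Theta|T|^K\le C\int_\Theta(|T|^K+|\nabla T|^K),\qquad K>d+m .$$

By (B.3), $\int_q^{\hat q_\theta}\Psi\,dy=S_\theta^2(q)/(2p)+O_\prec(h^5)$. Direct calculation gives
$$\mathsf ES_\theta(q)=\frac{\mu_2h^2}2\sum_sa_s^2\Psi_{ss}+O(h^4),$$
$$\operatorname{Var}S_\theta(q)=\frac{h^4\tau(1-\tau)\nu_0f(x)}{a_1\cdots a_d}\prod_l\mathsf E\bar L_{l,t_l}^2(z_l,Z_l)+O(h^5).$$
Hence $h^dM-M_0\prec h$, while its $C^3$ norm is $O_\prec(1)$. The interpolation inequality $\|T\|_{C^2}\le C\|T\|_\infty^{1/3}\|T\|_{C^3}^{2/3}$ gives convergence in $C^2$.

(ii) On the face $\{t_l=0\}$, the event $\Omega_B(\theta)$ and the functions $S_\theta$ and $b_\theta$ do not involve the $l$-th irrelevant covariate. Use (B.11) with $\Omega_B(\theta)$ in place of $\Omega_B$, which changes nothing w.o.p. Enumerating the points of $\Pi$, we obtain
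$$\frac{\partial A}{\partial t_l}=\sum_jc_j\int\dot L_l(z_l,Z_{jl})P(dz)+\sum_{i\ne j}c_{ij}\dot L_l(Z_{il},Z_{jl}),\tag{B.12}$$
where the coefficients are $\mathcal F$-measurable and
$$c_{ij}=-h^4\frac{W(X_i)}{p(X_i)}\,\xi_{q(X_i)}(Y_i)\,\xi_{q(X_i)}(Y_j)\,w_\theta(X_i,Z_i;X_j,Z_j).$$
By (B.1), the right side of (B.12) has conditional mean zero.

(iii) Use the version (B.12) of $\zeta_l$, and let $s_{nl}^2$ be its variance. At $\theta_n$ the coefficients depend only on the $(X_i,Y_i)$. The $\zeta_l$ are therefore uncorrelated with one another and with $N$.

Let $\psi_l^0$ be the doubly centred version of the symmetric function $\psi_l$. It is non-zero, because $\psi_l$ vanishes on the diagonal but not off it, and so is not of the form $\phi(z)+\phi(z')$. Conditionally on $\mathcal F$, the second-order Hoeffding component of (B.12) is $\sum_{i<j}(c_{ij}+c_{ji})\psi_l^0(Z_{il},Z_{jl})$. Thus
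$$s_{nl}^2\ge ch^d\,\mathsf E\sum_{i<j}(c_{ij}+c_{ji})^2 .$$
Consider pairs with $|X_i-X_j|\le ch$, with $W\ge c$ at both points, and with both responses above $\sup_{\mathcal X_0}q$. For these, $c_{ij}+c_{ji}\le-ch^4$. Their expected number is at least $cn^2h^d=ch^{-d-8}$, so $s_{nl}\ge c$.

Each of the $m+1$ standardised variables is a sum of local terms whose third absolute moments sum to $O_\prec(h^{d/2})$. Now (F3) and the Cramér–Wold device complete the proof. □

**PROOF OF LEMMA A.2.** Put $\Gamma=h^4+h^2\delta$. Deleting a point $o$ changes the score at its own covariates to
$$S_\theta^-(o,y)=S_\theta(x,z,y)-h^4w_\theta(x,z;x,z)\,\xi_y(v).$$
Use this formula for every $o$. Divide the $y$-side of the box into $O(h^{-2/3})$ intervals $\mathcal Y=(y_0,y_1]$ of length at most $h^{5/3}$, and set
$$g_{\mathcal Y}(o)=\omega(x)\int_{\mathcal Y}\xi_y(v)\,\Delta I(S^-(o,y)<0)\,dy .$$
Then $\Delta\mathcal C_B=\sum_{\mathcal Y}\sum_{o\in\Pi}g_{\mathcal Y}(o)$ w.o.p. Lemma B.2(i), applied separately to $v\le y$ and $v>y$, gives
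$$\sum_{\mathcal Y}n\int g_{\mathcal Y}\,dP-\Delta\Lambda_B\prec nh^dh^4\delta=\delta .$$
Also $\Delta U_B\prec\delta$. Since $\Gamma h^{-5/3}h^{-2/3}=h^{5/3}+h^{-1/3}\delta$, the first claim of the lemma follows once we prove
$$\sum_{o\in\Pi}g_{\mathcal Y}(o)-n\int g_{\mathcal Y}\,dP\prec\Gamma h^{-5/3}.\tag{B.13}$$

Where the two indicators differ, $S_\theta(y)\prec\Gamma$. By (B.3), $g_{\mathcal Y}\prec\Gamma$, and w.o.p. $g_{\mathcal Y}$ vanishes outside
$$E=\{o:\ x\in\operatorname{supp}\omega,\ \operatorname{dist}(q(x),\mathcal Y)\le h^{5/3}\}.$$
We have $nP(E)=O(h^{-10/3})$ and $nP(E\cap\{v\in\mathcal Y\})=O(h^{-5/3})$. The part of (B.13) with $v\in\mathcal Y$ is therefore $O_\prec(\Gamma h^{-5/3})$.

For the other part, condition on the points with responses in $\mathcal Y$. The remaining points still form a Poisson process. For $v\notin\mathcal Y$, the value $\xi=\xi_y(v)$ is constant in $y\in\mathcal Y$, and
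$$S_\theta^-(o,y)=H_\theta(x,z,\xi)+[S_\theta(x,z,y)-S_\theta(x,z,y_0)],$$
where $H_\theta=S_\theta(x,z,y_0)-h^4w_\theta(x,z;x,z)\xi$. The bracket is fixed by the conditioning.

By (B.2), for every $K$ the function $H_\theta$ lies w.o.p. in a fixed ball of $C^K$ in the variables $(x/h,z)$, for each value of the discrete arguments. Such a ball has an $\eta$-net in the supremum norm of log-cardinality $O(\eta^{-(d+m)/K})$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). Take $\eta=h^{10}$. Given $\epsilon>0$, take $K$ so large that this log-cardinality is at most $n^\epsilon$.

Replace $H_\theta$ and $H_{\theta'}$ by elements of the net. In the brackets, replace $\theta$ and $\theta'$ by points of a sufficiently fine polynomial net. This produces functions $\check S$ and $\check S'$ within $2\eta$ of the two scores. Let $\check g$ be the resulting version of $g_{\mathcal Y}$. Then
$$|g_{\mathcal Y}-\check g|\le\check e:=\omega\int_{\mathcal Y}\big[I(|\check S|\le2\eta)+I(|\check S'|\le2\eta)\big]dy .$$
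By (B.3), $\check e\prec h^4$. Since $\partial_rS\le-c$, we also have $n\int\check e\,dP\le Ch^{-4}\eta$.

All possible $\check g$ and $\check e$, restricted to $E\cap\{v\notin\mathcal Y\}$, form a conditionally deterministic class of log-cardinality $O(n^\epsilon)$. Bernstein's inequality and a union bound show that, w.o.p., the compensated sum of every member $\phi$ of this class is at most $Cn^\epsilon h^{-5/3}\|\phi\|_\infty$ in absolute value. This proves (B.13), simultaneously in $\theta$ and $\theta'$.

For the second claim, (F2), (B.8) and the first claim give
$$\Delta R\prec h^{-d/2}\big(h\delta^{1/2}+h^{1/2}\delta\big)+h^{5/3}+h^{-1/3}\delta$$
for all pairs in an $n^{-2}$-net of $\Theta$. As $d\ge1$, this is the required bound on the net.

For a net point $\theta$, let $O_B=\sup_{|\theta'-\theta|\le n^{-2}}|\Delta R_B|$. The first claim gives $O_B\prec h^{5/3}$. On this neighbourhood, w.o.p., the sign of the score can change only where $|S_\theta|\le n^{-2}$, and this set has length $O(n^{-2})$ in $r$. By (F1) and the derivative bounds for $\Lambda_B$ and $U_B$, it follows that $\mathsf EO_B\prec h^{-4}n^{-2}$. Thus $\sum_B\mathsf EO_B\prec n^{-1}$, and (F2) gives $\sum_BO_B\prec h^{5/3}$. The bound therefore extends to all pairs. □

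**PROOF OF LEMMA A.3.** Let $\delta\le h^{2+\epsilon}$. Fix $(\bar x,z,y)$ and put $x_0=(b_0,\bar x)$. Consider two collections of points of $\Pi$:

- The *inner* collection has $|x'-x_0|\le ch$, discrete irrelevant covariates equal to those of $z$, and continuous ones within $c$ of those of $z$. For small $c$, these points have weight at least $c$ at every $x$ with $|x-x_0|\le ch$.
- The *outer* collection has $|x'-x_0|\le Ch$. For large $C$, it contains every point with positive weight at such $x$.

Delete the responses of a collection from $(y-1,y+1)$, and take the length of the component containing $y$. Call it $G^+$ for the inner collection and $G^-$ for the outer one. The responses of each collection form a Poisson process with intensity of order $h^{-4}$ on this interval. Hence
$$\mathsf E(G^+)^4\le Ch^{16},\qquad\mathsf P(G^-\le\eta h^4)\le C\eta\quad(0<\eta\le1).\tag{B.14}$$

Suppose $r$ lies between $b_\theta$ and $b_{\theta'}$. By (B.5), $y$ lies between the two fitted quantiles, say $\hat q_\theta<y<\hat q_{\theta'}$, apart from a null set. On $[\hat q_\theta,\hat q_{\theta'})$,
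$$0\le S_\theta\le S_\theta-S_{\theta'}\prec h^{4+\epsilon}.$$
An inner response would cause a jump of at least $ch^4$, so w.o.p. none lies strictly between the fitted quantiles. Both fitted quantiles are outer responses. Therefore
$$G^-\le|\Delta\hat q(r,\bar x,z)|\le G^+.\tag{B.15}$$
At the deterministic point $(x_0,z,y)$, the cumulants of a Poisson sum give
$$\mathsf E(\Delta S)^4\le Ch^8\delta^4.\tag{B.16}$$

(i) Write $\|u\|_j^j=n\int\mathsf E|u|^jdP$. Express one factor $|\Delta\hat q|$ as an integral over $y$, and use (B.5), (B.6), (B.14)–(B.16) and the Cauchy–Schwarz inequality. For $1\le j\le3$,
$$\|\Delta g\|_j^j\le Cn\int\mathsf E\big[(|\Delta S|+h^2\delta)(G^+)^{j-1}\big]d\nu\le Ch^{4j-6}\delta .$$
By Hölder's inequality,
$$\|\Delta_1g\,\Delta_2g\|_1\le\|\Delta_1g\|_3\|\Delta_2g\|_{3/2}\le Ch^2\delta_1^{1/3}\delta_2^{2/3}=Ch^2(\delta_1\delta_2)^{1/2}(\delta_2/\delta_1)^{1/6}.$$
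Also $\|\Delta g\|_2\le Ch\delta^{1/2}$ and $\|\Delta\tilde g\|_2\le C\delta\le Ch^{1+\epsilon/2}\delta^{1/2}$. Substituting these bounds into (B.7) proves (i).

(ii) Work in the enlarged model, where $\delta=t_l$. The increment of the weight contains the factor
$$\bar L_{l,t_l}(z_l,z_l')-\bar L_{l,t_l}(z_{m+1},z_{m+1}').$$
Under $P(dz')$ its two terms are independent with mean one. By (B.1), $\operatorname{Var}\Delta S\ge ch^4\delta^2$. The Paley–Zygmund inequality and (B.16) give $\mathsf P(|\Delta S|\ge ch^2\delta)\ge c$. Taking $\eta$ small in (B.14), we obtain
$$\mathsf E(|\Delta S|\,G^-)\ge ch^6\delta .$$

When $v>q(x)+1$, which has conditional probability at least $c$, we have $\sum_B\Delta g=-\tau W\Delta\hat q$. Also $W^2\ge\sum_B\omega_B^2$, and replacing $r$ by $b_0$ changes $\omega_B$ by $O_\prec(h)$. Hence (B.5), (B.6) and (B.15) give
$$\Big\|\sum_B\Delta g\Big\|_2^2\ge cnh^6\delta\sum_B\int\omega_B^2(x_0)\,d\nu-O_\prec(nh^7\delta)\ge ch^{2-d}\delta .$$
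The last step uses the substitution $y=q(x_0)$ and $\sum_B\int\omega_B^2\,dx\ge c$.

Finally, $\|\sum_B\Delta\tilde g\|_2^2\le Ch^{-d}\delta^2$, and the remainders in (B.7) sum to $O_\prec(h^{1-d}\delta^2)$. Both are $o(h^{2-d}\delta)$. Summing (B.7) over pairs of blocks proves (ii). □
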